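\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pts}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GF}{\mathrm{GF}}

\title{The Multi-Agent Gap in Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent submodular minimization, one picks a set from a family $\F$ on $n$ elements and divides it among $k$ agents with monotone submodular costs. Santiago and Shepherd proved that a single-agent $\alpha$-approximation obtained from the Lov\'asz relaxation yields a multi-agent $O(\alpha\min\{k,\log^2 n\})$-approximation. They asked whether $\log^2 n$ can be lowered to $\log n$, and whether the relaxation can be dispensed with.

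We answer both questions. Under their hypothesis, we give a deterministic algorithm with ratio $\alpha\min\{k/2,\,1+\ln(n/\alpha)\}$. In the value oracle model this is optimal up to a constant factor for all $2\le k\le n$ and all integers $\alpha\le n^{1/2-\epsilon}$. For $\alpha=n^{o(1)}$ the leading constants of both terms are optimal. Without the relaxation, no comparable theorem holds. We construct explicit families on which one agent has a polytime $(1+o(1))$-approximation, while an $n^{1/20-\epsilon}$-approximation for two agents requires $2^{n^{\Omega(1)}}$ queries.

\medskip\noindent\textbf{Keywords:} submodular minimization $\cdot$ multi-agent gap $\cdot$ value oracle lower bounds
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements. By a \emph{cost function} we mean a function $f:2^V\to\R$ with $f(\emptyset)=0$ that is monotone ($f(S)\le f(T)$ for $S\subseteq T$) and submodular ($f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$). Algorithms access cost functions through value queries. In running time bounds, the values are taken to be integers of polynomial bit length.

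A family $\F\subseteq 2^V$ gives rise to a single-agent problem and, for $k\ge2$, a multi-agent problem:
\begin{align*}
\text{SO}(\F)\qquad&\min\ f(S):\ S\in\F,\\
\text{MASO}(\F)\qquad&\min\ \sum_{i=1}^k f_i(S_i):\ S_1\uplus\cdots\uplus S_k\in\F .
\end{align*}
Here $f$ and the $f_i$ are cost functions, and $\uplus$ is disjoint union. The second model is due to Goel et al.~\cite{GKTW}. Santiago and Shepherd~\cite{SS} named the loss in approximation ratio between the two problems the \emph{multi-agent gap}. Their main minimization theorem bounds it by $O(\min\{k,\log^2 n\})$, provided that the single-agent algorithm rounds a convex relaxation based on the Lov\'asz extension.

They closed with two questions. The first is whether the bound can be improved to $O(\log n)$. The second is whether the reduction can be made black box, so that it applies to any single-agent algorithm. Our objective is to show that the first answer is yes and the second is no.

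\subsection{Our contributions}

We begin with the improved reduction. Convex relaxations and their integrality gaps are defined in Section~\ref{sec:form}.

\begin{theorem}\label{thm:upper}
Let $\F$ be given by a membership oracle for its upwards closure. Suppose that some convex relaxation of $\F$ has integrality gap at most $\alpha\le n$ for $\mathrm{SO}(\F)$. Then $\mathrm{MASO}(\F)$ has a deterministic polytime algorithm with ratio
\[
\alpha\cdot\min\Big\{\frac k2,\ 1+\ln\frac n\alpha\Big\}.
\]
\end{theorem}

The hypothesis of~\cite{SS} implies ours. A rounding algorithm with factor $\alpha$ bounds the integrality gap by $\alpha$, and the gap of the blocking relaxation never exceeds $n$. Also, running any single-agent approximation on the cost $T\mapsto|T\setminus S|$ decides whether $S$ contains a member of $\F$. Our algorithm needs to know neither $\alpha$ nor the relaxation. With two agents it loses nothing.

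The proof rests on a short observation (Lemma~\ref{lem:gap}): an integrality gap of $\alpha$ forces every set in the blocker of $\F$ to have at most $\alpha$ elements. Families with bounded blockers, which are treated in~\cite{SS} as a special class with gap $O(\log n)$, are therefore the general case. The constants then come from known rounding methods for $\F=\{V\}$ \cite{CE,Miz}.

The tight examples discussed in~\cite{SS} have $\alpha\in\{1,2\}$. They leave room for a ratio such as $O(\alpha+\log n)$. Our second result shows that the two losses must multiply.

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. Let $\alpha=\alpha(n)$ and $k=k(n)$ be integers with $1\le\alpha\le n^{1/2-\epsilon}$ and $2\le k\le n$. There are families $\F$, whose blocking relaxations have polynomial size and integrality gap $\alpha$, on which every randomized algorithm for $\mathrm{MASO}(\F)$ with polynomially many queries has ratio at least
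\begin{enumerate}
\item[(a)] $\Omega_\epsilon(\alpha\min\{k,\log n\})$ in all cases;
\item[(b)] $(1-o(1))\,\alpha k/2$ if $k=o(\log n)$;
\item[(c)] $(1-o(1))\,\alpha\ln(n/\alpha^2)$ if $k=\omega(\log n)$.
\end{enumerate}
\end{theorem}

Our last result shows that the hypothesis on the relaxation cannot be dropped, even if the single-agent problem can be solved almost exactly.

\begin{theorem}\label{thm:sep}
For every $\epsilon>0$ there are $\delta>0$ and explicit families $\F$, for infinitely many $n$, such that:
\begin{enumerate}
\item[(a)] $\mathrm{SO}(\F)$ has a deterministic polytime $(1+n^{-\delta})$-approximation;
\item[(b)] every randomized $n^{1/20-\epsilon}$-approximation for $\mathrm{MASO}(\F)$ with two agents makes at least $2^{n^\delta}$ queries, even if both costs are matroid rank functions.
\end{enumerate}
\end{theorem}

Both lower bounds are unconditional. The algorithm may know $\F$, may use unlimited computation, and need only meet its ratio with probability $2/3$. Thus Theorem~\ref{thm:sep} also excludes reductions that inspect the single-agent algorithm.

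\subsection{Some applications}

\begin{example}[Multi-agent vertex cover]
Here $\alpha=2$. The ratios $2\ln n$ and $2k$ appear in~\cite{GKTW} and~\cite{SS}, respectively. For $\alpha=2$, the hard families of Theorem~\ref{thm:lower} are the vertex covers of a matching. Hence the approximation threshold is exactly $k$ for each fixed $k\ge2$, and it is $(2\pm o(1))\ln n$ when $k=\omega(\log n)$.
\end{example}

\begin{example}[Sparse covering constraints]
Let $\F=\{S:A\chi^S\ge r\}$, where $A\ge0$ has at most $\Delta$ nonzero entries in each row. Each set in the blocker lies in the support of one row, so Theorem~\ref{thm:upper} applies with $\alpha=\Delta$. By Theorem~\ref{thm:lower}, the order $\Delta\min\{k,\log n\}$ is optimal for $\Delta\le n^{1/2-\epsilon}$, even when the rows have disjoint supports.
\end{example}

\subsection{Related work}

\textbf{Single-agent problems.} Many natural constraints make submodular minimization polynomially hard to approximate \cite{GKTW,IN,SF}. If the sets in the blocker have size at most $\beta$, then a $\beta$-approximation is available \cite{KY,IJB}. Iyer, Jegelka and Bilmes~\cite{IJB} obtain it by threshold rounding, and they report matching integrality gaps for the constraints that they study. Lemma~\ref{lem:gap} says that this match holds for every family, and that no convex relaxation does better.

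Our lower bounds use the method of indistinguishable functions of Goemans et al.~\cite{GHIM} and Svitkina and Fleischer~\cite{SF}. The costs in Section~\ref{sec:hard} adapt the matroids of Balcan and Harvey~\cite{BH}, in which many nearly disjoint sets have low rank at once.

\medskip\noindent
\textbf{Multi-agent problems.} For $\F=\{V\}$, Svitkina and Tardos~\cite{ST} gave a $(1+\ln n)$-approximation and matching set cover hardness. Chekuri and Ene~\cite{CE} attained this ratio by rounding the Lov\'asz relaxation. Mizutani~\cite{Miz} obtained $k/2$ for the same family by extending a theorem of Lov\'asz on $k$-partite hypergraphs~\cite{Lov75}, and proved that this is optimal for fixed $k$ under the Unique Games Conjecture. See~\cite{ENN} for recent work on submodular facility location.

For general $\F$, Santiago~\cite{San} reduced the variant in which every agent must be used to $\mathrm{MASO}(\F)$. The best general bound on the multi-agent gap that we know of is still that of~\cite{SS}.

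\section{Multi-agent minimization with a convex relaxation}

This section proves Theorems~\ref{thm:upper} and~\ref{thm:lower}. We first determine what a bounded integrality gap says about $\F$, then give the algorithm, and finally show that it is tight.

\subsection{Relaxations and blockers}\label{sec:form}

We assume that $\F$ is upwards closed. This loses nothing: with the membership oracle, a solution for the closure can be pruned to a minimal one, which lies in the original family and costs no more. To avoid trivial cases, let $V\in\F$ and $\emptyset\notin\F$.

The \emph{blocker} $\B(\F)$ is the collection of minimal sets that meet all members of $\F$. Equivalently, it consists of the complements of the maximal sets outside $\F$. Let $\beta=\beta(\F)$ be the largest size of a set in $\B(\F)$.

For $z\in\R_+^V$ write $z(S)=\sum_{v\in S}z(v)$ and $z^\theta=\{v:z(v)\ge\theta\}$. The \emph{Lov\'asz extension} of a cost function is
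\[
f^L(z)=\int_0^\infty f(z^\theta)\,d\theta .
\]
It is positively homogeneous. It also equals the maximum of $w\cdot z$ over the vectors $w$ of marginal values of $f$ along orderings of $V$, and an ordering by decreasing $z$ attains the maximum~\cite{Lov83}.

A \emph{convex relaxation} of $\F$ is any convex set $P\subseteq\R_+^V$ that contains the indicator vector $\chi^F$ of every minimal $F\in\F$. Its \emph{integrality gap} is at most $\alpha$ if
\[
\min_{S\in\F}f(S)\le\alpha f^L(z)\qquad\text{for all cost functions $f$ and all $z\in P$.}
\]
The \emph{blocking relaxation} is $P^*(\F)=\{z\ge0: z(B)\ge1\text{ for all }B\in\B(\F)\}$.

\begin{lemma}\label{lem:gap}
Every convex relaxation of $\F$ has integrality gap at least $\beta(\F)$. The gap of $P^*(\F)$ is exactly $\beta(\F)$.
\end{lemma}

\begin{proof}
Take $B\in\B(\F)$ with $|B|=\beta$. Since $B$ is minimal, for each $v\in B$ there is a minimal $F_v\in\F$ with $F_v\cap B=\{v\}$. The point $z=\frac1\beta\sum_{v\in B}\chi^{F_v}$ lies in every convex relaxation, and it equals $1/\beta$ on $B$. The cost function $f(S)=\min\{1,|S\cap B|\}$ is $1$ on all of $\F$, whereas $f^L(z)=1/\beta$.

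The upper bound is the threshold rounding of~\cite{IJB}. If $z\in P^*(\F)$, then $z^{1/\beta}$ meets every set of $\B(\F)$ and so belongs to $\F$. By monotonicity, $f^L(z)\ge f(z^{1/\beta})/\beta$.
\end{proof}

\subsection{Rounding a fractional allocation}

The next lemma collects the rounding steps that we need. Its first bound is Mizutani's~\cite{Miz}, which we prove by a continuous form of Lov\'asz's argument. Its second bound is the greedy rounding of Chekuri and Ene~\cite{CE}, with singletons added as candidates.

\begin{lemma}\label{lem:round}
Let $y_1,\dots,y_k\in\R_+^V$ be rational, with $\sum_i y_i\ge\chi^U$ and $\sum_i f_i^L(y_i)\le Z$. Suppose that $\min_i f_i(\{v\})\le\lambda$ for every $v\in U$. In deterministic polytime, one can partition $U$ among the agents at cost at most
\[
\min\Big\{\frac k2\,Z,\ \sum_{j=1}^{|U|}\min\{\lambda,Z/j\}\Big\}.
\]
\end{lemma}

\begin{proof}
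We run two procedures and keep the cheaper result.

\textsc{Thresholds.} Draw $u$ uniformly from $[0,1]$. Split the agents into pairs and, if $k$ is odd, one triple. Give each pair the numbers $(u,1-u)$. Give the triple $(u,u+\frac12,1-2u)$ if $u\le\frac12$, and $(u,u-\frac12,2-2u)$ otherwise. The number $\xi_i$ of each agent is uniform on $[0,1]$, and $\sum_i\xi_i=k/2$.

The thresholds $2\xi_i/k$ sum to $1$, so the sets $T_i=\{v:y_i(v)\ge2\xi_i/k\}$ cover $U$. Moreover,
\[
\E f_i(T_i)=\frac k2\int_0^{2/k}f_i(y_i^\theta)\,d\theta\le\frac k2 f_i^L(y_i).
\]
As a function of $u$, the tuple $(T_1,\dots,T_k)$ is piecewise constant with $O(nk)$ breakpoints. We try every piece, take the cheapest cover, and shrink it to a partition of $U$.

\textsc{Greedy.} Let $W\subseteq U$ be the set of unassigned elements. Consider the pairs $(i,T)$ in which $T$ meets $W$ and is either a singleton or a level set of $y_i$. Choose a pair that minimizes $f_i(T)/|T\cap W|$, assign $T\cap W$ to agent $i$, and charge this ratio to each element of $T\cap W$. Repeat until $W$ is empty.

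The singletons show that the ratio is at most $\lambda$. It is also at most $Z/|W|$, because
\[
\sum_i\int_0^\infty f_i(y_i^\theta)\,d\theta\le Z
\quad\text{and}\quad
\sum_i\int_0^\infty|y_i^\theta\cap W|\,d\theta=\sum_i y_i(W)\ge|W|.
\]
So the $j$th last element to be assigned is charged at most $\min\{\lambda,Z/j\}$. By monotonicity and subadditivity, the total charge bounds the cost.
\end{proof}

\subsection{A multi-agent gap of $\min\{k/2,\,1+\ln n\}$}

We may be unable to separate over $P^*(\F)$. We therefore use the round-or-cut method of Carr et al.~\cite{CFLP}, which asks for a violated constraint only when rounding fails.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:gap} we have $\beta\le\alpha$. The function $x(1+\ln(n/x))$ is nondecreasing on $[1,n]$, so it suffices to achieve the ratio
\[
\gamma=\beta\min\{k/2,\,1+\ln(n/\beta)\}.
\]
For an integer $C\ge0$, let $V_C=\{v:\min_i f_i(\{v\})\le C\}$. Let $Q_C$ be the polytope of tuples $z_1,\dots,z_k\in[0,1]^V$ that satisfy, with $z=\sum_i z_i$,
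\[
\sum_i f_i^L(z_i)\le C,\qquad z(v)=0\ \text{ for }v\notin V_C,\qquad z\in P^*(\F).
\]
It is defined by linear inequalities of polynomial bit length. If $C\ge\OPT$, it contains the indicator vectors of an optimal solution.

\textsc{Round or cut.} Given a rational tuple, we find either a violated inequality of $Q_C$ or a solution of cost at most $\gamma C$. The bounds on the variables and the zero constraints are checked directly. The cost constraint is separated by sorting each $z_i$. Suppose that all of these hold.

Let $t$ be the largest coordinate value of $z$ for which $U=z^t$ belongs to $\F$. It exists because $V\in\F$. The set $\{v:z(v)>t\}$ is not in $\F$. Using the membership oracle, extend it to a maximal set outside $\F$, and let $B$ be the complement of that set. Then $B\in\B(\F)$ and $z(B)\le\beta t$.

If $z(B)<1$, we have a violated inequality. Otherwise $t\ge1/\beta$, and in particular $U\subseteq V_C$. We then apply Lemma~\ref{lem:round} to $y_i=z_i/t$, with $Z=\beta C$ and $\lambda=C$. Since
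\[
\sum_{j=1}^n\min\{1,\beta/j\}\le\beta+\beta\ln(n/\beta),
\]
the resulting partition of $U$ costs at most $\gamma C$.

\textsc{Search.} Given a separation oracle for a polytope whose inequalities have polynomial bit length, the ellipsoid method finds a point in it or proves it empty in polytime \cite[Section~6.4]{GLS}. We run this method on $Q_C$ with the procedure above, and we stop with \emph{success} as soon as a solution is produced. Until then, all answers are valid separations. If the method outputs a point of $Q_C$, the procedure succeeds on that point. Hence the run succeeds whenever $C\ge\OPT$.

Binary search on $\{0,\dots,f_1(V)\}$ now finds a successful $C$ such that either $C=0$ or the run for $C-1$ fails. In both cases $C\le\OPT$, so the solution costs at most $\gamma\,\OPT$.
\end{proof}

\subsection{Tightness of the multi-agent gap}

We use the following standard argument \cite{GHIM,SF} here and in Section~\ref{sec:hard}.

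\begin{lemma}\label{lem:hide}
Fix $\F$. Let $(f_i)$ be an instance with optimum at least $a$, and let $(f_i')$ be a random instance whose optimum is always at most $b$. Suppose that $\Pr[f_i'(S)\ne f_i(S)]\le\delta$ for every fixed $i$ and $S$. If an algorithm makes at most $Q$ queries and has ratio less than $a/b$, then $(Q+k)\delta\ge2/3$.
\end{lemma}

\begin{proof}
Let the algorithm finish by querying its $k$ output sets. Fix its random bits and consider its run on $(f_i)$. With probability at least $1-(Q+k)\delta$, the run on $(f_i')$ is identical. In that event, the output is infeasible or costs at least $a$ under $(f_i')$, so the algorithm fails.
\end{proof}

A hypergraph $(N,E)$ is \emph{$k$-partite} if $N=N_1\uplus\cdots\uplus N_k$ and every edge has at most one vertex in each part. Parts may be empty. A \emph{fractional cover} is a vector $x\in\R_+^N$ with $x(e)\ge1$ for all $e\in E$.

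Mizutani~\cite{Miz} encodes vertex cover in such hypergraphs as an allocation problem. We replace each edge by many groups of $\alpha$ elements and plant a solution according to $x$. This turns the integrality gap of the hypergraph into a query lower bound, and also multiplies it by $\alpha$.

\begin{lemma}\label{lem:lift}
Let $(N,E)$ be $k$-partite with vertex cover number $\tau\ge1$, and let $x$ be a fractional cover. Let $\alpha,\ell$ and $n\ge3$ be positive integers such that $|N|\le\ell$, $x_a\ge1/\ell$ for all $a\in N$, and
\begin{equation}\label{eq:size}
4\alpha^2\ell^2|E|\ln^4n\le n .
\end{equation}
Then there is a family $\F$ on $n$ elements whose blocker consists of disjoint sets of size $\alpha$, and for which any ratio less than
\[
\frac{\alpha\tau}{(1+1/\ln n)\,x(N)}
\]
requires at least $\frac2{3\ell}\,n^{\ln n}-k$ queries.
\end{lemma}

\begin{proof}
Put $\eta=1/\ln n$ and $T=\lceil3\alpha\ell\ln^4n\rceil$. For each edge create $\ell T$ \emph{groups} of $\alpha$ new elements. By~\eqref{eq:size} this uses at most $n$ elements, and we add dummy elements to reach $n$. Let $\F$ consist of the sets that meet every group. Its blocker is the collection of groups.

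For $a\in N$, let $V_a$ be the union of the groups of the edges that contain $a$. For fixed $i$, the sets $V_a$ with $a\in N_i$ are disjoint. Let $O_i$ be the complement of their union, and define
\[
f_i(S)=\ell T\,|S\cap O_i|+\sum_{a\in N_i}\min\{T,|S\cap V_a|\}.
\]

\textsc{The fixed instance.} Every solution costs at least $\tau T$. This is clear if some $S_i$ meets $O_i$, since $\tau\le\ell$. Otherwise, consider an edge $e$. At least $\ell T$ elements of its groups are assigned, and they go to the at most $\ell$ agents that own a vertex of $e$. So the term of some $a\in e$ equals $T$. The vertices whose terms equal $T$ therefore form a vertex cover.

\textsc{The random instance.} Independently for each group, say of edge $e$, choose a uniform element of the group and a vertex $a\in e$ with probability $x_a/x(e)$. Put the element into a set $R_a$. Let $\mu_a=Tx_a/\alpha$ and $r_a=\lfloor(1+\eta)\mu_a\rfloor$. Obtain $f_i'$ from $f_i$ by replacing the term of each $a\in N_i$ with
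\[
\min\big\{T,\ |S\cap(V_a\setminus R_a)|+\min\{r_a,|S\cap R_a|\}\big\}.
\]
This term is monotone and submodular, and it is at most the old one. The sets $S_i=\bigcup_{a\in N_i}R_a$ form a solution of cost at most $\sum_a r_a\le(1+\eta)T\,x(N)/\alpha$.

\textsc{Indistinguishability.} Fix $S$ and $a$, and fix $Y\subseteq S\cap V_a$ of size $\min\{T,|S\cap V_a|\}$. If $|Y\cap R_a|\le r_a$, then the new term has value $|Y|$ at $Y$, so the two terms agree at $S$. The variable $|Y\cap R_a|$ is a sum of independent indicators, one for each group, and its mean is at most $\mu_a$. Since $\mu_a\ge3\ln^4n$, the Chernoff bound gives
\[
\Pr[\,|Y\cap R_a|>r_a\,]\le e^{-\eta^2\mu_a/3}\le n^{-\ln n}.
\]
Lemma~\ref{lem:hide} now applies with $\delta=\ell n^{-\ln n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:gap}, the families of Lemma~\ref{lem:lift} have integrality gap $\alpha$. It remains to supply hypergraphs with large $\tau/x(N)$. We take $n$ to be large throughout.

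For (a) and (b) we use a variant of the example of Aharoni, Holzman and Krivelevich~\cite{AHK}. Given positive integers $\kappa\le k$ and $M$, let $N_i=\{i\}\times[M]$ for $i\le\kappa$, and leave the other parts empty. Each vector $(j_1,\dots,j_\kappa)\in\{0,\dots,M\}^\kappa$ with sum at least $\kappa M/2$ gives an edge $\{(i,j_i):j_i>0\}$. Then $x_{(i,j)}=2j/(\kappa M)$ is a fractional cover with $x(N)=M+1$.

Given a vertex cover, let $j_i$ be the largest $j$ such that $(i,j)$ is outside it, and let $j_i=0$ if there is none. Then $\sum_i j_i<\kappa M/2$, so the cover has at least $\sum_i(M-j_i)>\kappa M/2$ vertices. Hence
\[
\frac{\tau}{x(N)}\ge\frac\kappa2\cdot\frac M{M+1}.
\]
With $\ell=\kappa M$, condition~\eqref{eq:size} holds whenever $(M+1)^\kappa\le n^\epsilon$ and $M\le\ln n$. For (a), take $M=1$ and $\kappa=\min\{k,\lfloor\epsilon\log_2n\rfloor\}$. For (b), take $\kappa=k$ and $M=\lfloor\min\{\ln n,\,n^{\epsilon/k}-1\}\rfloor$, which tends to infinity.

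For (c) we use the usual random gap instance for set cover. Take $\ell=\min\{k,\lceil\ln^2n\rceil\}$ vertices, each in its own part, and set
\[
m=\Big\lfloor\frac n{4\alpha^2\ell^2\ln^4n}\Big\rfloor,\quad
\Lambda=\ln\frac m\ell,\quad
h=\big\lceil\sqrt{\ell\Lambda}\,\big\rceil,\quad
c=(\ell-h)(1-e^{-\Lambda/h}).
\]
Then $\Lambda=(1-o(1))\ln(n/\alpha^2)$. Since $\ell=\omega(\log n)$, we have $\Lambda=o(h)$ and $h=o(\ell)$, and so $c=(1-o(1))\ell\Lambda/h$.

Choose $m$ independent uniform $h$-sets as edges. One edge misses a fixed set of at most $c$ vertices with probability at least $(1-c/(\ell-h))^h=\ell/m$. That set is thus a cover with probability at most $e^{-\ell}$. There are only $2^\ell$ sets, so some choice of edges has $\tau>c$. The fractional cover $x\equiv1/h$ gives $\tau/x(N)\ge(1-o(1))\Lambda$, and~\eqref{eq:size} holds by the choice of $m$.
\end{proof}

\section{Multi-agent minimization without a convex relaxation}

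This section proves Theorem~\ref{thm:sep}. The idea is visible in a $p\times p$ grid of elements. For a single cost function, a typical element adds at most a $1/p^2$ fraction of the cost of the grid when it is added last. Two agents can behave differently. Suppose that one pays for each row it uses and the other for each column it uses. They can cover all but one element while avoiding that element's row and column. Extending this allocation to the last element increases its cost by a fraction of order $1/p$.

We combine many grids, so that completing them is almost free for one agent and very expensive for two. A Reed--Solomon code then hides the good two-agent solution.

\subsection{The family}

Let $K\ge D\ge2$ be powers of two, and put
\[
p=2D^2K^2,\qquad q=p^2,\qquad s=K^2p,\qquad\text{so that}\quad q=2D^2s .
\]
Fix $X\subseteq\GF(q)$ with $|X|=s$. A \emph{plane} is a copy of the point set $X\times\GF(q)$. Its \emph{lines} are the $q^2$ sets $\{(x,ax+b):x\in X\}$ with $a,b\in\GF(q)$, and $a$ is the \emph{slope}. Each line has $s$ points, and two distinct lines share at most one point. Each point lies on exactly one line of each slope.

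Take $q^2$ disjoint planes, indexed by the field $\K=\GF(q^2)$. Let $\Pts$ be the set of all their points, so that $|\Pts|=sq^3$. Label the lines of each plane by the elements of $\K$. This identifies the set of all lines with $\K\times\K$. Below, $g$ always denotes a polynomial over $\K$ of degree less than $D$. Its graph $\Gamma_g=\{(j,g(j)):j\in\K\}$ is a set of lines, one in each plane.

The ground set consists of the incident point--line pairs:
\[
V=\{(u,L):u\in L\},\qquad n=sq^4=2^9D^{18}K^{20}.
\]
Let $G_u$ be the set of the $p^2$ elements whose point is $u$. These sets are the grids. For a line $L$ and a polynomial $g$, define
\[
M_L=\{(u,L):u\in L\},\qquad
C_L=\Big(\bigcup_{u\in L}G_u\Big)\setminus M_L,\qquad
C_g=\bigcup_{L\in\Gamma_g}C_L .
\]
The family $\F$ consists of all sets that contain some $M_L$ or some $C_g$.

\subsection{An almost exact single-agent algorithm}

We use the following form of list decoding.

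\begin{theorem}[Guruswami and Sudan~\cite{GS}]\label{thm:gs}
Let $m$ distinct pairs in $\K\times\K$ be given, whose first coordinates may repeat. Let $d\ge1$ and $t>\sqrt{dm}$ be integers. All polynomials of degree at most $d$ whose graphs contain at least $t$ of the pairs can be listed in deterministic time polynomial in $m$, $d$ and $|\K|$.
\end{theorem}

\begin{lemma}\label{lem:single}
$\mathrm{SO}(\F)$ has a deterministic polytime $(1+1/D)$-approximation.
\end{lemma}

\begin{proof}
Compute $\mu=\min_Lf(M_L)$. If $\mu=0$ we are done. Otherwise let $\theta=\mu/(1+1/D)$, and call a line $L$ \emph{cheap} if $f(C_L)<\theta$.

\textsc{Counting cheap lines.} For $v\in G_u$ let $w(v)=f(G_u)-f(G_u\setminus\{v\})\ge0$. Submodularity gives $w(G_u)\le f(G_u)$. For $v=(u,L)$ we have $G_u\setminus\{v\}\subseteq C_L$, so submodularity also gives
\[
\mu\le f(C_L\cup M_L)\le f(C_L)+w(M_L).
\]
Hence every cheap line has $w(M_L)>\mu-\theta=\theta/D$.

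Let $\Pts_1$ be the set of points on exactly one cheap line, and let $\Pts_2$ be the set of points on at least two. At most $|\Pts_1|$ cheap lines meet $\Pts_1$, and all other cheap lines lie inside $\Pts_2$. If $u$ is on two cheap lines $L$ and $L'$, then $G_u\subseteq C_L\cup C_{L'}$, and so $w(G_u)\le f(G_u)<2\theta$. The sets $M_L$ are disjoint, so at most $2D|\Pts_2|$ cheap lines lie inside $\Pts_2$. The number $m$ of cheap lines therefore satisfies
\[
m\le2D|\Pts|=2Dsq^3=q^4/D .
\]

\textsc{Decoding.} Since $q^2>\sqrt{(D-1)m}$, Theorem~\ref{thm:gs} lists every $g$ for which all $q^2$ lines of $\Gamma_g$ are cheap. We output the best set among the $M_L$ and the listed $C_g$.

If $\OPT\ge\theta$, the output costs at most $\mu\le(1+1/D)\OPT$. If $\OPT<\theta$, then by monotonicity some $C_g$ is optimal and all lines of $\Gamma_g$ are cheap. In this case the output is optimal.
\end{proof}

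\subsection{A polynomial gap for two agents}\label{sec:hard}

Identify the slopes with $[p]\times[p]$, and write $(\sigma_1(L),\sigma_2(L))$ for the slope of $L$. For agent $i\in\{1,2\}$, define a map $\pi_i:V\to\Pts\times[p]$ and subsets of $\Pts\times[p]$ by
\[
\pi_i(u,L)=(u,\sigma_i(L)),\qquad
A^i_L=L\times([p]\setminus\{\sigma_i(L)\}),\qquad
A^i_J=\bigcup_{L\in J}A^i_L,
\]
where $J$ is a set of lines. Thus $\pi_1$ and $\pi_2$ give the row and the column of an element in its grid. For distinct lines, $A^i_L\cap A^i_{L'}$ has at most $p$ elements, and it is empty if the lines lie in different planes.

We define a fixed instance, indexed by the symbol $*$, and one instance for each $g$. Let
\[
\rho_*(J)=|J|,\qquad\rho_g(J)=|J\setminus\Gamma_g|+\min\{D,|J\cap\Gamma_g|\}.
\]
These functions are monotone and submodular. Let $e(J)$ be the number of unordered pairs of distinct lines of $J$ that lie in the same plane. For an index $\nu$, which is either $*$ or some $g$, put
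\begin{align*}
\Phi_\nu(J)&=2Kp\,\rho_\nu(J)-p\,e(J),\\
h_i^\nu(Y)&=\min\Big\{s,\ \min_{J:\,\rho_\nu(J)\le2K}\big(\Phi_\nu(J)+|Y\setminus A^i_J|\big)\Big\}
&&(Y\subseteq\Pts\times[p]),\\
f_i^\nu(S)&=h_i^\nu(\pi_i(S))&&(S\subseteq V).
\end{align*}
As in~\cite{BH}, the subtracted term compensates for overlaps, and the truncation at $s$ keeps the relevant sets $J$ small.

We always have $e(J)\le\binom{\rho_\nu(J)}2$. This is clear when $\rho_\nu(J)=|J|$. Otherwise $\nu=g$ and $\rho_g(J)\ge j+1$, where $j=|J\setminus\Gamma_g|$. Since $\Gamma_g$ has one line in each plane, $e(J)\le\binom j2+j=\binom{j+1}2$. It follows that
\begin{equation}\label{eq:phi}
\Phi_\nu(J)\ge Kp\,\rho_\nu(J)\qquad\text{whenever }\rho_\nu(J)\le2K .
\end{equation}

\begin{lemma}\label{lem:matroid}
All the functions $h_i^\nu$ and $f_i^\nu$ are matroid rank functions.
\end{lemma}

\begin{proof}
We drop $i$ and $\nu$. The function $h$ is integral and monotone. By~\eqref{eq:phi} and the choice $J=\emptyset$, it satisfies $0\le h(Y)\le|Y|$. It remains to prove submodularity for two sets $Y$ and $Y'$. If $h(Y)=s$ or $h(Y')=s$, this follows from monotonicity and $h\le s$.

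Otherwise let $J$ and $J'$ attain the inner minima for $Y$ and $Y'$. By~\eqref{eq:phi} and $s=K^2p$, we have $\rho(J),\rho(J')<K$. So $J\cup J'$ and $J\cap J'$ are both allowed in the minimum. Let $d$ count the pairs in $(J\setminus J')\times(J'\setminus J)$ whose two lines lie in the same plane. Then $e(J\cup J')+e(J\cap J')=e(J)+e(J')+d$, and hence
\begin{equation}\label{eq:a}
\Phi(J\cup J')+\Phi(J\cap J')\le\Phi(J)+\Phi(J')-pd .
\end{equation}
We also have
\begin{equation}\label{eq:b}
|(Y\cup Y')\setminus A_{J\cup J'}|+|(Y\cap Y')\setminus A_{J\cap J'}|\le|Y\setminus A_J|+|Y'\setminus A_{J'}|+pd .
\end{equation}
Indeed, an element outside $A_J\cap A_{J'}$ is counted on the right at least as often as on the left. An element of $A_J\cap A_{J'}$ is counted at most once on the left, and only if it is outside $A_{J\cap J'}$. It then lies in $A_L\cap A_{L'}$ for one of the $d$ pairs, and there are at most $pd$ such elements.

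Adding~\eqref{eq:a} and~\eqref{eq:b} shows that $h$ is submodular. All these properties pass to $f$, because $|\pi(S)|\le|S|$, $\pi(S\cup T)=\pi(S)\cup\pi(T)$ and $\pi(S\cap T)\subseteq\pi(S)\cap\pi(T)$.
\end{proof}

\begin{lemma}\label{lem:values}
The instance $(f_1^*,f_2^*)$ has optimum at least $K^2p$. Each instance $(f_1^g,f_2^g)$ has optimum at most $4KpD$.
\end{lemma}

\begin{proof}
Every member of $\F$ contains a set $W$ of $s$ elements, with distinct points, such that $|\pi_i(W)\cap A^i_{L'}|\le1$ for both $i$ and all lines $L'$. If the member contains $M_L$, take $W=M_L$. Then $\pi_i(W)$ misses $A^i_L$, and every other line meets $L$ in at most one point. If the member contains some $C_g$, take one element of $C_g$ from each of $s$ different planes.

Now let $(S_1,S_2)$ be a solution, choose such a $W\subseteq S_1\cup S_2$, and put $W_i=S_i\cap W$. For $|J|\le2K$, inequality~\eqref{eq:phi} gives
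\[
\Phi_*(J)+|\pi_i(W_i)\setminus A^i_J|\ge Kp|J|+|W_i|-|J|\ge|W_i|.
\]
As $|W_i|\le s$, we get $f_i^*(S_i)\ge|W_i|$. The total cost is thus at least $s=K^2p$.

For the second claim we divide $C_g$ between the agents. An element of $C_g$ has the form $(u,L')$ with $u\in L\in\Gamma_g$ and $L'\ne L$. The two lines have different slopes, so $\sigma_i(L')\ne\sigma_i(L)$ for some $i$. Give the element to such an agent $i$. Then $\pi_i(S_i)\subseteq A^i_{\Gamma_g}$. Since $\rho_g(\Gamma_g)=D\le2K$, each agent pays at most $\Phi_g(\Gamma_g)=2KpD$.
\end{proof}

\begin{lemma}\label{lem:indist}
Let $g$ be uniformly random. For every fixed $i$ and $S\subseteq V$, we have $\Pr[f_i^g(S)\ne f_i^*(S)]\le2^{-D}$.
\end{lemma}

\begin{proof}
Put $Y=\pi_i(S)$ and drop the index $i$. Since $\rho_g\le\rho_*$, we have $h^g\le h^*$. By Lemma~\ref{lem:matroid} we can fix a basis $Y_0\subseteq Y$, independent of $g$, with $h^*(Y_0)=h^*(Y)=|Y_0|\le s$. Let $\Pts_0$ be the set of points that occur in $Y_0$.

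Suppose that fewer than $D$ lines of $\Gamma_g$ meet $\Pts_0$. We show that $h^g(Y_0)\ge h^*(Y_0)$. Consider any $J$ with $\rho_g(J)\le2K$. If $|J\cap\Gamma_g|\le D$, then $\rho_g(J)=\rho_*(J)$, and $J$ gives the same term in both minima.

Otherwise, obtain $J'$ from $J$ by deleting the lines of $\Gamma_g$ that miss $\Pts_0$. Then $Y_0\setminus A_{J'}=Y_0\setminus A_J$ and $|J'|\le\rho_g(J)-1$. A pair counted by $e(J)$ but not by $e(J')$ consists of a line of $J\setminus\Gamma_g$ and the unique line of $\Gamma_g$ in its plane. So $e(J)-e(J')\le|J\setminus\Gamma_g|\le2K$, and
\[
\Phi_*(J')\le2Kp\,(\rho_g(J)-1)-p\,(e(J)-2K)=\Phi_g(J).
\]
Thus $J'$ is allowed in the minimum for $h^*(Y_0)$, and its term is at most that of $J$. We conclude that $h^g(Y)\ge h^g(Y_0)\ge h^*(Y_0)=h^*(Y)$, so the two values agree.

Finally, if $D$ lines of $\Gamma_g$ meet $\Pts_0$, then some $D$ points of $\Pts_0$ in distinct planes all lie on lines of $\Gamma_g$. The values of $g$ at any $D$ distinct arguments are independent and uniform. A uniform line of a plane contains a given point of that plane with probability $1/q$. The event therefore has probability at most $\binom sDq^{-D}\le(s/q)^D\le2^{-D}$.
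\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
By Lemmas~\ref{lem:hide}, \ref{lem:matroid}, \ref{lem:values} and~\ref{lem:indist}, a two-agent ratio below $K/(4D)$ requires at least $\frac23\,2^D-2$ queries. By Lemma~\ref{lem:single}, one agent has a polytime ratio of $1+1/D$.

Choose an integer $a\ge2$ with $(a-1)/(20a+18)>1/20-\epsilon$. Put $K=D^a$ and $\delta=1/(20a+19)$. Then $n=2^9D^{20a+18}$. For all large powers of two $D$, we have $K/(4D)>n^{1/20-\epsilon}$ and $D\ge n^\delta+2$. Both claims follow.
\end{proof}

\section{Conclusion}

For single-agent guarantees that come from a convex relaxation, the worst-case multi-agent gap is $\Theta(\min\{k,\log n\})$. For arbitrary single-agent algorithms it can be polynomial, already with two agents.

Two quantitative questions remain. When $\alpha$ is polynomial in $n$, is the right logarithmic term $\ln(n/\alpha)$, as in Theorem~\ref{thm:upper}, or $\ln(n/\alpha^2)$, as in Theorem~\ref{thm:lower}? And what is the best exponent in Theorem~\ref{thm:sep}? We have not optimized the value $1/20$.

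\end{document}
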